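# The Smallest Counters for Long Memory: Finite-state prediction of fractal renewal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory needed to predict a fractal renewal process exactly diverges when its tail exponent $\alpha$ falls to one. We ask how much of this divergence survives if a small error is allowed. For discrete-time processes with survival function $n^{-\alpha}$, cut off at $\ell$, we find the least excess log loss per event of a time-homogeneous model with $M$ states. At $\alpha=1$ it is the $2M$-fold iterated logarithm of $\ell$. For $\alpha<1$ and $M\ge2$ it is $(1-\alpha)/\alpha$ times the $M$-fold iterated logarithm. Both hold up to additive constants independent of $M$ and $\ell$. The lower bounds cover every hidden Markov model, and a randomized counter attains them. Any fixed tolerance therefore takes $\frac12\log^*\ell+O(1)$ states at $\alpha=1$ and $\log^*\ell+O(1)$ states below it. For fixed $\alpha>1$ and no cutoff, the best randomized predictor has excess loss asymptotic to $c_\alpha M^{-\alpha-1}$, with $c_\alpha$ explicit, while the best deterministic one has excess loss of order $M^{-\alpha}$.

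## I. Introduction

To forecast a renewal process it is enough to know the time since the last event. When the gaps between events have a power-law tail, that time is expensive to store. Marzen and Crutchfield [1] found that the statistical complexity, which is the entropy of the exact predictive state, grows with the largest retained time $\ell$ as $\log\ell$ for tail exponent $\alpha<1$ and as $\frac12\log\ell$ at $\alpha=1$. At $\alpha=1$ they also found an excess entropy of order $\log\log\ell$. They interpreted these divergences as a phase transition and suggested that the mechanism behind them is a counter.

How much of that counter does a good predictor need? The transition might be a feature of exact prediction alone, which disappears once any error is tolerated.

Several lines of work come close to this question. The exact predictive states of renewal processes are known [2]. References [3, 4] study approximations by coarse-graining and by finite histories. References [5–7] treat an unknown gap distribution with no limit on states, and Ref. [8] treats finite-state prediction of individual sequences. Phase-type distributions are routinely fitted to general and heavy-tailed laws [9, 10], and Ref. [11] studies state requirements for other long-memory sources, such as fractional noise. Closest to our constructions is Morris's randomized counter [12]. It counts to $\ell$ with fixed relative error using order $\log\ell$ states, and this order is necessary; see Ref. [13] for optimal memory bounds. Closest to our lower bounds are the variance inequalities for absorption times of Aldous and Shepp [14] and Telek [15]. To our knowledge, none of this work determines the optimal loss at a given number of states for these processes.

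Here we do so, with matching upper and lower bounds. The transition survives every fixed tolerance, but the number of states it forces grows only as $\log^*\ell$, the number of logarithms needed to bring $\ell$ down to one. The factor $\frac12$ that singles out $\alpha=1$ in Ref. [1] reappears at this scale.

Section II defines the models and their loss. Section III states and explains the results, and Sec. IV discusses them. The appendices contain the proofs.

## II. Background

Consider a binary process in which $1$ marks an event. The gaps between events are independent copies of $T$, where

$$
w(n)=\Pr(T\ge n)=\begin{cases}n^{-\alpha}&1\le n\le\ell,\\0&n>\ell.\end{cases}\tag{1}
$$

Here $\alpha>0$, and $\ell=\infty$ is allowed only when $\alpha>1$. For $n\le\ell$, the *hazard* at age $n$ is $h_n=1-w(n+1)/w(n)$. The mean gap and the truncated mean are

$$
\mu=\sum_n w(n),\qquad m(x)=\mathbb E\min(T,x)=\int_0^x w(\lfloor t\rfloor+1)\,dt .
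$$

Thus $\mu\asymp\ell^{1-\alpha}$ for $\alpha<1$, $\mu=\log\ell+O(1)$ for $\alpha=1$, and $\mu=(\alpha-1)^{-1}+O(1)$ for $\ell=\infty$. Logarithms are natural.

We can write $T=\min(\lfloor Z\rfloor,\ell)$ with $\Pr(Z\ge z)=z^{-\alpha}$ for $z\ge1$. Gibbs' inequality with the distribution $1/(n(n+1))$ then gives, for $1\le M\le\ell$,

$$
H[T\mid T\ge M]\le\log2+2\log M+2/\alpha .\tag{2}
$$

In particular, $H[T]$ stays bounded at the transition.

We compare three kinds of $M$-state model. All are time-homogeneous, and all may be tuned to $\alpha$ and $\ell$.

- A *randomized predictor* in state $s$ forecasts an event with probability $q(s)$. On seeing symbol $x$, it loses $-\log$ of the probability it assigned to $x$. It then changes state according to a stochastic matrix $P_x$.
- A *deterministic predictor* is one whose matrices have entries $0$ and $1$. These are the unifilar models, and include finite $\epsilon$-machines.
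- A *hidden Markov model* (HMM) has an initial distribution $\pi$ and nonnegative matrices $A_0,A_1$ with $A_0+A_1$ stochastic. Its loss on a word is $-\log(\pi A_{x_1}\cdots A_{x_n}\mathbf 1)$.

Start the process just after an event. A model's *regret* is its excess loss per event:

$$
\liminf_{k\to\infty}\frac1k\,\mathbb E[\text{loss through the $k$th event}]-H[T].
$$

The entropy rate is $H[T]/\mu$, so the regret divided by $H[T]$ is the relative overhead in code length. Loss per symbol would say little, since it tends to zero as $\mu\to\infty$ even with one state.

Let $R_M^{\rm ran}$, $R_M^{\rm det}$, and $R_M^{\rm hmm}$ be the infima of the regret over the three classes. A randomized predictor defines an HMM by $A_1=\operatorname{diag}(q)P_1$ and $A_0=\operatorname{diag}(1-q)P_0$. This HMM gives each word the probability $\mathbb E e^{-\text{loss}}$, averaged over the predictor's random moves. By Jensen's inequality,

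$$
R_M^{\rm hmm}\le R_M^{\rm ran}\le R_M^{\rm det}.\tag{3}
$$

Each gap is independent of everything before it, so it suffices to study one gap. A predictor does best by resetting to its best starting state after each event. If $S_1,S_2,\dots$ is its state sequence on an all-zero input, its regret is then

$$
R=\sum_{n\le\ell} w(n)\,\mathbb E\,D\big(h_n\,\|\,q(S_n)\big),\tag{4}
$$

where $D$ is binary relative entropy. An HMM, given the earlier gaps, assigns to the next gap probabilities of the form

$$
Q(n)=uA^{n-1}v,\qquad A\in\mathbb C^{M\times M},\qquad Q\ge0,\qquad\sum_nQ(n)\le1.\tag{5}
$$

Hence $R_M^{\rm hmm}\ge\inf_Q\mathbb E[-\log Q(T)]-H[T]$.

Reference [1] counts the zeros between events, so its gaps are $T+1$. This changes the number of states needed for a given regret by at most one. In one direction, prepend a state that forecasts no event. In the other, start the model one step later.

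## III. Finite-State Memory in Fractal Renewal Processes

Write $\log^{(k)}$ for the $k$-fold iterate of $x\mapsto\log\max(x,1)$, and $\log^*x$ for the least $k$ with $\log^{(k)}x\le1$.

With one state the regret is $\log\mu+O(1)$. At $\alpha=1$ this is $\log\log\ell+O(1)$, the same divergence as the excess entropy in Ref. [1]. Our first result says what each further state is worth.

**Theorem 1.** *For the process of Eq. (1), let $R_M$ be either $R_M^{\rm ran}$ or $R_M^{\rm hmm}$. Then*

$$
R_M=\begin{cases}\log^{(2M-1)}\mu+O(1)&\alpha\ge1,\ M\ge1,\\[4pt]\dfrac{1-\alpha}{\alpha}\log^{(M)}\ell+O(1)&\alpha<1,\ M\ge2,\end{cases}\tag{6}
$$

*while for all $M\ge1$,*

$$
R_M^{\rm det}=M^{-\alpha}\big(\log\mu+O(\log 2M)\big).\tag{7}
$$

*The implied constants are absolute for $\alpha\ge1$ and depend only on $\alpha$ for $\alpha<1$.*

At $\alpha=1$, Eq. (6) reads $R_M=\log^{(2M)}\ell+O(1)$. Each additional randomized state applies two more logarithms to the divergence. An additional deterministic state only lowers its coefficient.

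**Corollary.** *Fix $\varepsilon>0$. The least number of states for which the optimal regret is at most $\varepsilon$ behaves as follows. The $O(1)$ terms depend on $\varepsilon$ and, in the first row, on $\alpha$.*

| Regime | Randomized or hidden Markov | Deterministic |
|---|---|---|
| $\alpha<1$ fixed, $\ell\to\infty$ | $\log^*\ell+O(1)$ | $\sim\big((1-\alpha)\varepsilon^{-1}\log\ell\big)^{1/\alpha}$ |
| $\alpha=1$, $\ell\to\infty$ | $\frac12\log^*\ell+O(1)$ | $\sim\varepsilon^{-1}\log\log\ell$ |
| $\ell=\infty$, $\alpha\downarrow1$ | $\frac12\log^*\frac1{\alpha-1}+O(1)$ | $\sim\varepsilon^{-1}\log\frac1{\alpha-1}$ |

The machine that attains Eq. (6) is a ladder, climbed at random during a silence. Informally, a rung held for about $s$ steps loses about $\log m(s)$ when an event occurs there. It passes control to the next rung with probability about $m(s)/s$. The next rung can therefore afford a holding time $s'$ with $\log m(s')$ almost as large as $s/m(s)$. For $\alpha<1$, $m$ is a power, and $s'$ is one exponential beyond $s$. At $\alpha=1$, $m$ is a logarithm, and $s'$ is two exponentials beyond $s$. Appendix C makes this precise.

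An HMM has more freedom, since its forecasts depend on a continuous posterior distribution over its states. Appendices A and B show that this gains only a constant. The key step bounds every distribution of the form (5) by $M$ geometric profiles, where the constant attached to the $j$th fastest depends on $j$ alone. That uniformity gives the additive $O(1)$ in the table. Only Eq. (5) is used, so the lower bounds also hold for processes whose word probabilities are given by products of signed or complex $M\times M$ matrices.

Above the transition the natural limit is $M\to\infty$. There we obtain the leading constant.

**Theorem 2.** *For the process of Eq. (1) with fixed $\alpha>1$ and $\ell=\infty$, as $M\to\infty$,*

$$
R_M^{\rm ran}\sim c_\alpha M^{-\alpha-1},\qquad c_\alpha=\frac{(1+2/\alpha)^{\alpha+1}}{2(\alpha+1)},\tag{8}
$$

*whereas $R_M^{\rm det}\asymp M^{-\alpha}$.*

An asymptotically optimal predictor counts exactly up to age $n_0\approx\alpha M/(\alpha+2)$. After that, when its estimate of the age is $t$, it advances with probability about $(n_0/t)^{1+\alpha/2}$. So a fraction $2/(\alpha+2)$ of its states is spent on approximate counting. Appendix D proves that no other transition structure, including ones with cycles or branches, improves the constant.

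## IV. Conclusion

The exact counter of Ref. [1] has $\ell$ ages to distinguish. At any fixed loss per event it can be replaced by one with $\log^*\ell+O(1)$ states when $\alpha<1$, and half as many when $\alpha=1$. No HMM does better by more than a bounded number of states. The phase transition therefore persists under approximate prediction, although in a very weak form.

This has a consequence for likelihood comparisons of fractal and Markov models, such as those made for ion channels [18]. At $\alpha=1$ with two hidden states, the divergent part of the regret is $\log^{(4)}\ell$. It stays below one nat for every $\ell\le10^{10^6}$. A small Markov model can still be rejected because of its bounded misfit, but the divergence itself will not be seen.

We have not determined the additive constants in Eq. (6), or the many-state asymptotics of $R_M^{\rm hmm}$. Quantum models are also open. A generator with a $d$-dimensional quantum memory satisfies Eq. (5) with $M=d^2$, so our lower bounds apply with that value. We do not know whether they hold with $M=d$.

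## Appendix A: Geometric Envelopes

**Lemma 1.** *For every $Q$ of the form (5) there are $2\le\tau_1\le\dots\le\tau_M<\infty$ such that, for all $n\ge1$,*

$$
-\log Q(n)\ge\min_{j}\Big(\log\tau_j-4j+\frac n{\tau_j}\Big).
$$

*Proof.* By Cramer's rule,

$$
f(z)=\sum_{n\ge0}Q(n+1)z^n=\frac{p(z)}{\prod_{j=1}^M(1-z_jz)},\qquad\deg p<M.
$$

Since $f$ is bounded in the unit disk, each factor with $|z_j|\ge1$ cancels against $p$. Cancel it and replace that $z_j$ by $0$. We may then assume $|z_1|\le\dots\le|z_M|<1$. Put $\lambda_j=(1-|z_j|)/2$, so that $1-|z_j|^2\le4\lambda_j$.

We use the Takenaka–Malmquist functions [16]:

$$
e_j(z)=\frac{\sqrt{1-|z_j|^2}}{1-z_jz}\prod_{i<j}b_i(z),\qquad b_i(z)=\frac{z-\bar z_i}{1-z_iz}.
$$

They are orthonormal in the Hardy space $H^2$, because $|b_i|=1$ on the circle and $(1-z_iz)^{-1}$ is the reproducing kernel at the zero of $b_i$. They lie in the $M$-dimensional space of fractions of the above form, so they span it. Thus $f=\sum_j\langle f,e_j\rangle e_j$.

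The norm $\|g\|_j=\sum_n|g_n|(1-\lambda_j)^{-n}$ on power series is submultiplicative. We have $b_i=-\bar z_i+(1-|z_i|^2)\sum_{n\ge1}z_i^{n-1}z^n$. For $i<j$ we also have $\lambda_j\le\lambda_i$, and so

$$
\|b_i\|_j=|z_i|+\frac{1-|z_i|^2}{2\lambda_i-\lambda_j}\le5 .
$$

The $n$th coefficient of $e_j$ is therefore at most $2\cdot5^{j-1}\lambda_j^{1/2}(1-\lambda_j)^n$ in modulus. Since $\sum_nQ(n)\le1$, it follows that $|\langle f,e_j\rangle|\le2\cdot5^{j-1}\lambda_j^{1/2}$. Hence

$$
Q(n)\le\sum_j4\cdot25^{j-1}\lambda_j(1-\lambda_j)^{n-1}\le\sum_j25^j\lambda_je^{-\lambda_jn}\le\max_j50^j\lambda_je^{-\lambda_jn}.
$$

Take $\tau_j=1/\lambda_j$ and note that $50<e^4$. ∎

## Appendix B: Lower Bounds for Hidden Markov Models

Let $Q$ be as in Eq. (5), with $L=\mathbb E[-\log Q(T)]<\infty$. By Eqs. (2) and (3), it suffices to prove the lower bounds of Eq. (6) for $L$.

Put $a_j=\log\tau_j-4j$. Let $j_1$ minimize $a_j$, and let $j_{k+1}$ minimize $a_j$ over $j>j_k$. This sequence ends at some $j_r=M$. Define

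$$
\Lambda=L-a_{j_1}>0,\qquad d_k=a_{j_k}-a_{j_1}\ge0,\qquad d_{r+1}=\infty,
$$

$$
y_k=L+4j_k+d_k=\Lambda+\log\tau_{j_k}.
$$

Split the minimum in Lemma 1 into $j\le j_k$ and $j>j_k$. This gives

$$
-\log Q(n)\ge a_{j_1}+\min(n/\tau_{j_k},\,d_{k+1}).
$$

Averaging over $T$ and using $\Lambda\le e^{\Lambda-1}$, we obtain

$$
m(\tau_{j_k}d_{k+1})\le\Lambda\tau_{j_k}\le e^{y_k-1}.\tag{B1}
$$

At $k=r$ this implies $\log\mu\le y_r$. Let $k_*$ be the first index with $\log\mu\le y_{k_*}$. We now bound how fast $y_k$ can grow up to that index. Below, $\exp^{(k)}$ is the $k$-fold exponential.

**The case $\alpha\ge1$.** For $1\le x\le\ell$,

$$
m(x)\ge\int_1^xt^{-\alpha}dt\ge\tfrac12\min\Big(\log x,\frac1{\alpha-1}\Big).
$$

Also $\mu-1\le1/(\alpha-1)$, and $m(x)=\mu$ for $x\ge\ell$. So $m(x)\ge\frac12\min(\log x,\mu-1)$ for all $x$.

For $k<k_*$ we have $\mu>e^{y_k}$ and $y_k\ge4$, whence $\mu-1>2e^{y_k-1}$. Equation (B1) then forces $d_{k+1}\le\exp^{(2)}(y_k)$, so

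$$
y_{k+1}\le L+4j_{k+1}+\exp^{(2)}(y_k).
$$

Let $Y_j=\exp^{(2j-2)}(L+5)$. For $j\ge2$, both $L+4j+1$ and $\exp^{(2)}(Y_{j-1}-1)=Y_j^{1/e}$ are at most $Y_j/2$. Starting from $y_1=L+4j_1$, induction gives $y_k\le Y_{j_k}-1$ for $k\le k_*$. Therefore $\log\mu\le Y_M$, which gives

$$
L\ge\log^{(2M-1)}\mu-5 .
$$

**The case $\alpha<1$.** Put $\beta=\alpha/(1-\alpha)$. For $x\ge1$ we have $m(x)\ge\min(\mu,x^{1-\alpha}/2)$. For $k<k_*$, Eq. (B1) thus gives either $d_{k+1}\le1$ or

$$
d_{k+1}\le(2\Lambda)^{1/(1-\alpha)}\tau_{j_k}^{\beta}=(2\Lambda)^{1/(1-\alpha)}e^{-\beta\Lambda}\,e^{\beta y_k}.
$$

In both cases $d_{k+1}\le Ce^{\beta y_k}$, where $C$ depends only on $\alpha$.

Choose $b\ge0$ with $\beta Ce^{-b}\le\frac12$. Let $Y_j=\exp^{(j-1)}(\beta L+c)$. Here $c\ge4\beta+b$ is chosen so large that $\beta(L+4j)+b\le Y_j/2$ for all $j\ge2$ and $L\ge0$. Then $\beta y_1\le Y_{j_1}-b$. If $k<k_*$ and $\beta y_k\le Y_{j_k}-b$, then

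$$
\beta y_{k+1}\le\beta(L+4j_{k+1})+\tfrac12e^{Y_{j_k}}\le Y_{j_{k+1}}-b .
$$

Hence $\beta\log\mu\le Y_M$. The map $\log^{(1)}$ is nondecreasing and $1$-Lipschitz, so for $M\ge2$,

$$
\log^{(M)}\mu\le\beta L+c+|\log\beta|.
$$

For the same reason, $\log^{(M)}\mu=\log^{(M)}\ell+O(1)$ uniformly in $M\ge2$. This proves the lower bounds in Eq. (6).

## Appendix C: Ladders and Deterministic Counters

**Lemma 2.** *Let $K,J\ge1$ be integers, let $s_1,\dots,s_{J-1}\ge1$ be real, and let $s_J=\infty$. Put $p_0=1$ and $p_i=m(s_i)/s_i$. There is a randomized predictor with $K-1+J$ states and regret at most*

$$
K^{-\alpha}\sum_{i=1}^Jp_{i-1}\log\frac{eK\,m(s_i)}{p_{i-1}}.\tag{C1}
$$

*It is deterministic when $J=1$.*

*Proof.* Count the ages $1,\dots,K-1$ exactly and forecast their true hazards. These ages contribute nothing to Eq. (4). At age $K$ enter rung $1$. Stay on rung $i<J$ for a geometric number $G_i\ge1$ of steps, with mean $Ks_i$, and then move up. Stay on rung $J$ until an event occurs.

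Let $N_i$ be the expected number of forecasts made on rung $i$ during one gap, and let $\rho_i$ be the probability that the gap ends there. With forecast $\rho_i/N_i$, the rung's expected loss is at most $\rho_i\log(eN_i/\rho_i)$. This also bounds its contribution to the regret.

The function $\tilde m(x)=\int_0^xw(K+\lfloor t\rfloor)\,dt$ is concave. Since $w(Kn)\le K^{-\alpha}w(n)$, it satisfies $\tilde m(Ks)\le K^{1-\alpha}m(s)$. Each rung is entered at an age of at least $K$, so, with $G_J=\infty$,

$$
N_i\le\mathbb E\,\tilde m(G_i)\le K^{1-\alpha}m(s_i).
$$

Next, $\rho_1\le K^{-\alpha}$. From $\Pr(G_i=g)=\Pr(G_i\ge g)/(Ks_i)$ we get

$$
\rho_{i+1}\le\mathbb E\,w(K+G_i-1)=\frac{\mathbb E\,\tilde m(G_i)}{Ks_i}\le K^{-\alpha}p_i .
$$

Finally, $\rho\log(eN/\rho)$ increases in $N$, and in $\rho$ for $\rho\le N$. Substituting first the bound on $N_i$ and then the bound on $\rho_i$ gives Eq. (C1). ∎

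**Choosing the rungs.** Let $\gamma=\min(\alpha,\frac12)$, so that $m(s)/s\le2s^{-\gamma}$. Fix a large constant $u_*$ such that $(2/\gamma)\log u\le u/2$ for all $u\ge u_*$.

Build the ladder from the top. Begin with the single rung $s=\infty$ and put $u_0=\log\mu$. While $u_k>u_*$, we may add a new bottom rung with

$$
s=u_k^{2/\gamma},\qquad\text{and set}\qquad u_{k+1}=\log m(s)\le\frac2\gamma\log u_k\le\frac{u_k}2 .
$$

The previous bottom rung now has weight $p\le2u_k^{-2}$ in the sum in Eq. (C1), so its term is $O(u_k^{-1}\log eK)$. These terms are dominated by a geometric series. A ladder with $k+1$ rungs therefore has

$$
R\le K^{-\alpha}\big(u_k+O(\log eK)\big).\tag{C2}
$$

Take $K=1$ for now. If the construction reaches $u_k\le u_*$ before the states run out, then $R=O(1)$, which suffices for Eq. (6).

For $\alpha\ge1$ we have $m(s)\le1+\log s$, so $u_{k+1}\le\log(1+4\log u_k)$. For every $x\ge0$,

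$$
\log\big(1+4\log(x+3)\big)\le\log^{(2)}x+3 .
$$

By induction, $u_k\le\log^{(2k+1)}\mu+3$. Taking $k=M-1$ gives the first upper bound in Eq. (6).

For $\alpha<1$, induction gives $u_k\le C(1+\log^{(k+1)}\mu)$, provided $C\ge2$ and $C\ge(2/\gamma)\log2C$. Stop at $k=M-2$ and add a last bottom rung with $s=u_k^{1/\alpha}$. Since $m(s)\le s^{1-\alpha}/(1-\alpha)$, the previous bottom rung has weight $O(1/u_k)$ and contributes $O(1)$. The new rung contributes

$$
1+\log m(s)\le\frac{1-\alpha}\alpha\log u_k+O(1)\le\frac{1-\alpha}\alpha\log^{(M)}\mu+O(1).
$$

This completes the proof of Eq. (6).

**Deterministic predictors.** Lemma 2 with $K=M$ and $J=1$ gives $R_M^{\rm det}\le M^{-\alpha}\log(eM\mu)$.

The lower bound in Eq. (7) is trivial if $\mu\le4M$, so assume $\mu>4M$. From age $M$ on, the states of a deterministic predictor repeat with some period $p\le M$. Fix a residue class modulo $p$ of the ages $n\ge M$. Let $N$ be the sum of $w(n)$ over the class, and $\rho$ the probability that $T$ belongs to it. Since $w$ is nonincreasing, $pN\ge\mu-2M$, and so $N\ge\mu/(2M)$.

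Any constant forecast on this class loses at least $\rho\log(N/\rho)\ge\rho\log(\mu/2M)$. The total loss at ages $n\ge M$ is thus at least $M^{-\alpha}\log(\mu/2M)$. The true hazards lose $M^{-\alpha}H[T\mid T\ge M]$ at those ages. Subtracting and using Eq. (2) proves Eq. (7).

**Proof of the corollary.** The lower bounds in the middle column follow from Eq. (6). For the upper bounds, run the construction until $u_k\le u_*$. By the bounds on $u_k$, this takes at most $\frac12\log^*\mu+O(1)$ rungs for $\alpha\ge1$, and at most $\log^*\mu+O(1)$ for $\alpha<1$. Then choose a constant $K$ for which Eq. (C2) is at most $\varepsilon$.

For the last column, evaluate Eq. (7) at integers $M\sim(1\pm\delta)(\varepsilon^{-1}\log\mu)^{1/\alpha}$. There $\log2M=o(\log\mu)$. Use monotonicity in $M$ and let $\delta\to0$. In the third row the exponent $1/\alpha$ may be dropped, because $(\alpha-1)\log\log\mu\to0$. ∎

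## Appendix D: The Many-State Limit

Fix $\alpha>1$ and $\ell=\infty$. Extend the hazard to the decreasing bijection $h(t)=1-(t/(t+1))^\alpha$ from $[0,\infty]$ to $[0,1]$. The *reading* of a state $s$ is the number $t(s)$ with $h(t(s))=q(s)$.

Since $h(t)\sim\alpha/t$ and $h'(t)\sim-\alpha/t^2$, Taylor's theorem gives

$$
w(n)D\big(h(n)\|h(t)\big)=(1+o(1))\,\omega_n(t-n)^2,\qquad\omega_n=\frac\alpha2n^{-\alpha-3},\tag{D1}
$$

as $n\to\infty$ and $t/n\to1$. The left side increases as $t$ moves away from $n$ in either direction. Define

$$
\Omega(x)=\frac{\alpha\,x^{-\alpha-2}}{2(\alpha+2)},\qquad x_0=\frac\alpha{\alpha+2},\qquad v(x)=\min\big\{1,(x_0/x)^{1+\alpha/2}\big\}.
$$

Direct integration shows that

$$
\int_0^\infty v(x)\,dx=1,\qquad\int_0^\infty\Omega(x)\Big(\frac1{v(x)}-1\Big)dx=c_\alpha .\tag{D2}
$$

The function $v$ will be the density of readings. It plays the role of the point density in high-resolution quantization [17].

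### 1. Deterministic predictors

Count exactly to $M$ and forecast $h(M)$ thereafter. Each later relative entropy is $O(1/M)$, so the regret is $O(M^{-\alpha})$.

Conversely, the eventual period of any deterministic predictor has a multiple $d\in[2M,3M]$. For $M\le n<2M$, the ages $n$ and $n+d$ share a reading, which differs from one of them by at least $M$. By Eq. (D1) and monotonicity, each of these $M$ disjoint pairs contributes at least a constant times $M^{-\alpha-1}$. Hence $R_M^{\rm det}\asymp M^{-\alpha}$.

### 2. A randomized counter

Put $\sigma(t)=1/v(t/M)$ and $t_*=M^{1+3/(2\alpha)}$. Define readings by $t_1=1$ and $t_{i+1}=t_i+\sigma(t_i)$, stopping at the first $t_J\ge t_*$. On a zero, move from state $i<J$ to $i+1$ with probability $1/\sigma(t_i)$. This is Morris's unbiased update [12] with a different spacing.

For $x_0M\le t\le t_*$ we have $\sigma(t)/t=O(M^{-1/4})$. It follows that $\sigma(t_{i+1})/\sigma(t_i)\to1$ uniformly, and so

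$$
J\le1+(1+o(1))\int_0^\infty\frac{dt}{\sigma(t)}=(1+o(1))M .
$$

Let $\theta_i$ be the age at which state $i$ is entered. If $t_i\le x_0M$, then $\theta_i=t_i$. Otherwise $\theta_i-1$ is a sum of independent geometric variables, whose means are $O(M^{-1/4}t_i)$ and sum to $t_i-1$. By Bernstein's inequality, the event

$$
\mathcal G=\big\{|\theta_i-t_i|\le M^{-1/16}t_i\text{ for all }i\big\}
$$

fails with probability $O(Me^{-cM^{1/8}})$. Every relative entropy in Eq. (4) is $O(\log M)$, and $\sum_nw(n)<\infty$. So the complement of $\mathcal G$ contributes less than any power of $1/M$.

On $\mathcal G$ we have $t(S_n)=(1+o(1))\min(n,t_*)$, uniformly in $n$. Ages $n\le x_0M$ contribute nothing. At ages $n>t_*/2$ the relative entropy is $O(1/t_*)$, so these contribute $O(t_*^{-\alpha})=o(M^{-\alpha-1})$ in total.

For the remaining ages, consider the martingale $X_n=t(S_n)-\min(n,\theta_J)$. It starts at zero. Its increment at an age $k<\theta_J$ has conditional variance $\sigma(t(S_k))-1$. Hence, for $n\le t_*/2$,

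$$
\mathbb EX_n^2\le\sum_{k<n}\big[\sigma\big((1+o(1))k\big)-1\big]+t_*\sigma(t_*)\Pr(\mathcal G^c).
$$

On $\mathcal G$ we have $X_n=t(S_n)-n$ at these ages. Apply Eq. (D1) and exchange the sums over $n$ and $k$, using $\sum_{n>k}\omega_n\le M^{-\alpha-2}\Omega(k/M)$. Dominated convergence and Eq. (D2) bound the regret by $(c_\alpha+o(1))M^{-\alpha-1}$. Running the construction with $(1-\delta)M$ in place of $M$, and then letting $\delta\to0$, gives the upper bound in Eq. (8).

### 3. The lower bound for randomized predictors

Aldous and Shepp [14] bound the variance of an absorption time using a martingale and the fact that a path visits few states. We apply that idea separately in many windows of ages. Since Eq. (D1) is valid only for small relative errors, we first wrap the readings around a circle.

Take a sequence of $M$-state predictors with regrets $R=O(M^{-\alpha-1})$; no others need be considered. Write $P=P_0$. Fix $\delta\in(0,1)$. By Eq. (D1) and monotonicity, there is a constant $B$ with the following property. With $\xi=B/M$ and $M$ large,

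$$
R\ge(1-\delta)\sum_{n\ge\delta M}\omega_n\,\mathbb E\min\big(|t(S_n)-n|,\,2/\xi\big)^2.\tag{D3}
$$

Set $f(s)=e^{i\xi t(s)}$, with $f(s)=1$ if $t(s)=\infty$. Let $V_n=\mathbb E|e^{-i\xi n}f(S_n)-1|^2$. Then

$$
R\ge(1-\delta)\,\xi^{-2}\sum_{n\ge\delta M}\omega_nV_n,\qquad\text{so}\qquad\sum_{n\ge\delta M}\omega_nV_n=O(M^{-\alpha-3}).\tag{D4}
$$

Fix $\eta>0$ so small that $|e^{i\eta B}-1|^2>(1-\delta)(\eta B)^2$. Implied constants may now depend on $\delta$, $B$, and $\eta$.

**Step 1: windows share few states.** Tile the integers by intervals $I=[a,b)$ of length $W=\lfloor\eta M\rfloor$, and keep those contained in $[\delta M,M/\delta]$. Let $N_I$ be the number of distinct states among $S_j$, $j\in I$. We claim that the tiling can be positioned so that

$$
\sum_I\mathbb EN_I\le M+o(M).\tag{D5}
$$

Call an age $n$ *good* if $|t(S_n)-n|\le M^{3/4}$. By Eq. (D3), the expected number of other ages in $[\delta M,M/\delta]$ is $O(M^{1/2})$. A state can occur at good ages in at most two windows. If it occurs in two, its reading is within $M^{3/4}$ of their common endpoint. Averaging over the $W$ positions of the tiling, we find one for which only $O(M^{3/4})$ states have such readings. This proves Eq. (D5).

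**Step 2: variances add over windows.** For a complex function $g$ on the states, put

$$
Ug=e^{-i\xi}Pg,\qquad\Gamma_j(g)=\mathbb E\big|g(S_{j+1})-Pg(S_j)\big|^2 .
$$

The conditional expectations of $e^{-i\xi n}f(S_n)$ given $S_1,\dots,S_j$ form the martingale $e^{-i\xi j}U^{n-j}f(S_j)$. Orthogonality of its increments gives

$$
V_n\ge\sum_{j<n}\Gamma_j(U^{n-j-1}f).
$$

For a window $I=[a,b)$ define

$$
\Omega_b=\sum_{n\ge b}\omega_n,\qquad\pi_k=\frac{\omega_{b+k}}{\Omega_b},\qquad g_I=\sum_{k\ge0}\pi_kU^kf .
$$

Note that $|g_I|\le1$. For $j\in I$ we have $\omega_{j+1+k}\ge\omega_{b+k}$, and $\Gamma_j$ is convex. Therefore

$$
\sum_{n\ge\delta M}\omega_nV_n\ge\sum_I\Omega_b\sum_{j\in I}\Gamma_j(g_I).\tag{D6}
$$

**Step 3: $g_I$ keeps time.** Fix $I$ and write $g=g_I$. The variable $Z_{j,k}=e^{-i\xi j}U^kf(S_j)-1$ satisfies $\|Z_{j,k}\|_2^2\le V_{j+k}$. Since $\Omega_b\asymp M^{-\alpha-2}$, Eq. (D4) gives, for $a\le j\le b$,

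$$
\sum_k\pi_kV_{j+k}\le\Omega_b^{-1}\sum_k\omega_{j+k}V_{j+k}=O(1/M).
$$

Thus $\|g(S_j)-e^{i\xi j}\|_2=O(M^{-1/2})$. Since $\xi W\to\eta B$, our choice of $\eta$ implies that for large $M$,

$$
\big(\mathbb E|g(S_b)-g(S_a)|\big)^2\ge(1-\delta)\,\xi^2W^2.\tag{D7}
$$

We also need to bound the drift $r_j=(Pg-g)(S_j)$. We have

$$
e^{-i\xi j}(Ug-g)(S_j)=-\pi_0Z_{j,0}+\sum_{k\ge1}(\pi_{k-1}-\pi_k)Z_{j,k}.
$$

Here $\pi_0=O(1/M)$ and $0\le\pi_{k-1}-\pi_k=O(\pi_k/M)$. Writing $Pg-g=e^{i\xi}(Ug-g)+(e^{i\xi}-1)g$, we obtain

$$
\|r_j\|_2\le\xi+O(M^{-1})\big(V_j^{1/2}+M^{-1/2}\big).
$$

Equation (D4) gives $\sum_{j\in I}V_j=O(1)$. By Minkowski's inequality,

$$
\sum_{j\in I}\|r_j\|_2^2\le(1+o(1))\,\xi^2W.\tag{D8}
$$

**Step 4: few states force variance.** Erase the loops from the path $S_a,\dots,S_b$. What remains joins $S_a$ to $S_b$ using at most $N_I$ of the original steps. Hence

$$
|g(S_b)-g(S_a)|^2\le N_I\sum_{j\in I}|g(S_{j+1})-g(S_j)|^2 .
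$$

Take square roots and expectations, and apply the Cauchy–Schwarz inequality:

$$
\big(\mathbb E|g(S_b)-g(S_a)|\big)^2\le\mathbb EN_I\sum_{j\in I}\big(\Gamma_j(g)+\|r_j\|_2^2\big).
$$

Put $v_I=\mathbb EN_I/((1-\delta)W)$. Equations (D7) and (D8), together with $\Gamma_j\ge0$, give

$$
\xi^{-2}\sum_{j\in I}\Gamma_j(g_I)\ge W\Big(\frac1{v_I}-1\Big)_+-o(M).\tag{D9}
$$

**Step 5: allocating the states.** Let $\lambda=\Omega(x_0)$ and

$$
\psi(x)=\min_{z>0}\Big[\Omega(x)\Big(\frac1z-1\Big)_++\lambda z\Big].
$$

The minimum is attained at $z=v(x)$, so Eq. (D2) gives $\int_0^\infty\psi=c_\alpha+\lambda$.

Now combine Eqs. (D4), (D6), and (D9) with $\Omega_b\ge M^{-\alpha-2}\Omega(b/M)$, and then use Eq. (D5):

$$
\begin{aligned}
\frac{M^{\alpha+1}R}{1-\delta}&\ge\sum_I\frac WM\,\Omega(b/M)\Big(\frac1{v_I}-1\Big)_+-o(1)\\
&\ge\sum_I\frac WM\,\psi(b/M)-\frac\lambda{1-\delta}-o(1).
\end{aligned}
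$$

Let $M\to\infty$ and then $\eta\to0$. The last sum tends to $\int_\delta^{1/\delta}\psi$. Letting $\delta\to0$ gives $\liminf M^{\alpha+1}R\ge c_\alpha$. This completes the proof of Theorem 2. ∎
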